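# Exact Optimal Value Derivatives Along an Entire Parameter Path for Almost Every Linear Tilt of a $C^{1,1}$ Program under Robinson's Constraint Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a nonconvex program with $k$ parameters whose solutions are locally bounded and satisfy Robinson's constraint qualification. The data are $C^1$, with derivatives in the decision variables that are locally Lipschitz in those variables. The constraints are left untouched, and a linear term $c\cdot x$ is subtracted from the objective. For almost every $c$, the classical upper bound on the optimal value difference quotient is the exact directional derivative outside a set of parameters of $(k-1)$-dimensional Hausdorff measure zero. For $k=1$ it is exact at every parameter value, including the kinks.

If all first derivatives are jointly locally Lipschitz, then for almost every $c$ the optimal value function has a measure as its Hessian and is twice differentiable almost everywhere. For $k=1$ it is a difference of convex functions. Examples show that the Lipschitz condition cannot be replaced by a weaker modulus of continuity, and that for $k\ge2$ the exceptional set can have dimension $k-1$. Without a tilt, the upper bound is exact on an open dense set if the constraints are finite in number and the data are sufficiently smooth.

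## 1. Introduction

Let $f^*(\varepsilon)$ be the optimal value of a program depending on $\varepsilon\in E^k$. Let $S$ be its solution set, $K(x)$ the multiplier set at a solution $x$, and $L$ the Lagrangian. Gauvin and Tolle [10] bounded the difference quotients of $f^*$ for right-hand side perturbations under the Mangasarian-Fromovitz constraint qualification (MFCQ). Fiacco [8] and, independently, Gauvin and Dubeau [9] allowed the parameter to enter arbitrarily. Lempio and Maurer [16] treated Banach spaces. Under a compactness assumption, all limit points of $[f^*(\varepsilon+tz)-f^*(\varepsilon)]/t$ as $t\downarrow0$ lie between

$$\inf_{x\in S}\ \min_{\lambda\in K(x)}\nabla_\varepsilon L\,z\qquad\text{and}\qquad \inf_{x\in S}\ \max_{\lambda\in K(x)}\nabla_\varepsilon L\,z. \tag{1.1}$$

When multipliers are not unique, these bounds do not say whether the directional derivative $D_zf^*$ exists, or what it is.

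The upper bound is exact for convex programs (Gol'stein [11], Hogan [12], and [8, Theorem 4.12]) and under Janin's constant rank condition [13]. Under second-order sufficient conditions the derivative exists, but it may lie strictly between the bounds; see Auslender and Cominetti [2] and Bonnans and Shapiro [5]. Bai and Ye [3] have refined both bounds directionally, and they obtain equality when multipliers are unique.

A second line of work asks what happens for typical data. Spingarn and Rockafellar [23] perturb the objective and the right-hand sides, which makes the multipliers unique at a given parameter value. Jiang, He, Hong and Zhang [14] obtain such regularity at almost every parameter value, and show that it cannot in general be had at all of them. Jongen, Jonker and Twilt [15] describe entire one-parameter families, but they perturb all the problem functions.

Our aim is to obtain the convex formula over the whole parameter range without altering the constraints. We only tilt the objective by a linear function. Assume compactness of the solutions, Robinson's qualification, and $C^1$ data that are $C^{1,1}$ in $x$. Theorem 4.1 shows that, for almost every tilt, the upper bound in (1.1) is exact and $f^*$ is semismooth outside a set of zero $(k-1)$-dimensional measure. That set is empty when $k=1$. Theorem 4.3 gives second-order conclusions for jointly $C^{1,1}$ data. In neither theorem does the required smoothness depend on the number of variables or constraints, and semidefinite and semi-infinite constraints are allowed. Theorem 4.4 shows what remains true for smooth programs with finitely many constraints when no tilt is permitted.

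The order of the quantifiers is the main difficulty. A kink of $f^*$ may move with the tilt, and the kinks form a null set. A theorem for each fixed $\varepsilon$ and almost every tilt therefore says nothing about the kinks of a typical tilted problem. We instead show that the solutions at which the multipliers disagree form countably many graphs, and we study each graph in a parabolic metric. This is done in Section 3. The theorems follow in Section 4, the examples in Section 5, and further comparisons and credits in Section 6.

## 2. Notation and Definitions

Let $X$ and $Y$ be Banach spaces, with $X$ separable, and let $\mathcal K\subset Y$ be closed and convex. Let $\Omega\subset E^k$ and $\mathcal C\subset E^d$ be open, and let $T:X\to E^d$ be linear and bounded. The maps $f:X\times\Omega\to E^1$ and $G:X\times\Omega\to Y$ are continuously differentiable. For $(c,\varepsilon)\in\mathcal C\times\Omega$ consider

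$$\min_x\ f(x,\varepsilon)-c\cdot Tx\quad\text{s.t.}\quad G(x,\varepsilon)\in\mathcal K. \qquad\qquad P(c,\varepsilon)$$

The principal case is $X=E^n$, $T=I$. The feasible set, solution set and optimal value are $R(\varepsilon)$, $S(c,\varepsilon)$ and $f_c^*(\varepsilon)$. We write $S(Q)$ for the union of the solution sets over $Q\subset\mathcal C\times\Omega$. The symbol $\mathcal H^{k-1}$ denotes Hausdorff measure, so that $\mathcal H^0$ is counting measure.

A *state* is a triple $w=(c,\varepsilon,x)$ with $x\in S(c,\varepsilon)$. Put $L(x,\lambda,\varepsilon)=f(x,\varepsilon)+\langle\lambda,G(x,\varepsilon)\rangle$. The multiplier set $K(w)$ consists of the $\lambda\in Y^*$ that are normal to $\mathcal K$ at $G(x,\varepsilon)$ and satisfy $\nabla_xL(x,\lambda,\varepsilon)v=c\cdot Tv$ for all $v\in X$. Define

$$\Lambda(w)=\{\nabla_\varepsilon L(x,\lambda,\varepsilon):\lambda\in K(w)\}\subset E^k,\qquad \Lambda_c(\varepsilon)=\bigcup_{x\in S(c,\varepsilon)}\Lambda(c,\varepsilon,x).$$

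We use the following assumptions.

- **(A1)** Each $S(c,\varepsilon)$ is nonempty, and $S(Q)$ is relatively compact for compact $Q$.
- **(A2)** Robinson's qualification $0\in\operatorname{int}\{G(x,\varepsilon)+\nabla_xG(x,\varepsilon)X-\mathcal K\}$ holds at every state.
- **(A3)** For each compact $Q$ there is $M\ge0$ such that $L(\cdot,\lambda,\varepsilon)+M|T\cdot|^2$ is convex on the convex hull of $S(Q)$, whenever $\lambda\in K(c,\varepsilon,x)$ and $(c,\varepsilon)\in Q$.

For finitely many equalities and inequalities, (A2) is MFCQ. Multipliers are bounded over $Q$ by Lemma 2.2 below. Hence **(A3) is automatic when $X=E^n$, $T=I$, and $\nabla_xf,\nabla_xG$ are Lipschitz in $x$, uniformly on compact sets.** For convex programs (A3) holds with $d=0$. In general it says that the tilt must reach the directions responsible for nonconvexity.

**Definition 2.1.** A state $w_0=(c_0,\varepsilon_0,x_0)$ is *ambiguous* if $\Lambda(w_0)$ has more than one element. It is *stable* if there is $\kappa>0$ such that, for every $p\in\Lambda(w_0)$ and $\delta>0$,

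$$f^*_{c_0}(\varepsilon)\ge f^*_{c_0}(\varepsilon_0)+p\cdot(\varepsilon-\varepsilon_0)+\kappa|Tx-Tx_0|^2-\delta|\varepsilon-\varepsilon_0| \tag{2.1}$$

for all states $(c_0,\varepsilon,x)$ sufficiently near $w_0$.

The next lemma collects the classical theory in the form that we need.

**Lemma 2.2.** Assume (A1) and (A2).

(a) The optimal value is locally Lipschitz in $(c,\varepsilon)$. Each $\Lambda(w)$ is nonempty, compact and convex. Over a compact $Q$, the multipliers are bounded and the pairs $(w,p)$ with $p\in\Lambda(w)$ form a compact set.

(b) Let $\varepsilon_j=\varepsilon+t_jz_j$ with $t_j\downarrow0$ and $z_j\to z$, and put $q_j=[f_c^*(\varepsilon_j)-f_c^*(\varepsilon)]/t_j$. Then $\limsup q_j\le\max_{p\in\Lambda(c,\varepsilon,x)}p\cdot z$ for every $x\in S(c,\varepsilon)$.

(c) If also $x_j\in S(c,\varepsilon_j)$ and $x_j\to x$, then $\liminf q_j\ge\min_{p\in\Lambda(c,\varepsilon,x)}p\cdot z$.

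*Proof.* We use three consequences of (A2), found in [21] and [5, Theorems 2.87 and 3.9, Sections 4.3 and 4.4]. First, for $(x,\varepsilon)$ near the corresponding components of a state,

$$\operatorname{dist}(x,R(\varepsilon))\le C\operatorname{dist}(G(x,\varepsilon),\mathcal K). \tag{2.2}$$

Second, multipliers exist and are locally uniformly bounded. Third, $\max_{p\in\Lambda(w)}p\cdot z$ equals the infimum of $\nabla_xf\,v-c\cdot Tv+\nabla_\varepsilon f\,z$ over those $v$ for which $\nabla_xG\,v+\nabla_\varepsilon G\,z$ is tangent to $\mathcal K$ at $G(x,\varepsilon)$.

By (A1) and (2.2), the optimal value is locally Lipschitz and the states over $Q$ form a compact set. Along a convergent sequence of states, a weak* cluster point of multipliers is a multiplier. This gives (a).

For (b), take a nearly optimal $v$ and apply (2.2) at $(x+t_jv,\varepsilon_j)$. For (c), take a nearly optimal $v$ for $-z$ and apply (2.2) at $(x_j+t_jv,\varepsilon)$. In both cases the constraint violation is $o(t_j)$, because $\mathcal K$ is convex. Expanding the objective gives the bounds. ∎

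By (b), wherever $f_c^*$ is differentiable its gradient belongs to $\Lambda_c(\varepsilon)$.

## 3. Reduction of the Ambiguous States to Graphs

Throughout this section we assume (A1)–(A3). We shall prove that, for almost every tilt, ambiguous states are stable with few exceptions.

Fix a product $Q\subset\mathcal C\times\Omega$ of two closed balls, and let $W$ be the compact set of states over $Q$. For a state write $\xi=Tx$ and $u=f(x,\varepsilon)$. Given two states $w,w'$, we write $\Delta\xi=\xi'-\xi$, and similarly for other quantities. We use the norm $\|x\|+|\varepsilon|$ on $X\times E^k$.

**Lemma 3.1.** There is a nondecreasing function $\theta$, with $\theta(s)\to0$ as $s\downarrow0$, such that for $w,w'\in W$ and $p\in\Lambda(w)$,

$$\Delta u\ge c\cdot\Delta\xi+p\cdot\Delta\varepsilon-M|\Delta\xi|^2-\theta(\|\Delta x\|+|\Delta\varepsilon|)\,|\Delta\varepsilon|. \tag{3.1}$$

*Proof.* Let $\lambda\in K(w)$ correspond to $p$. Since $\lambda$ is normal to $\mathcal K$ and $x'\in R(\varepsilon')$,

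$$\Delta u\ge[L(x',\lambda,\varepsilon')-L(x',\lambda,\varepsilon)]+[L(x',\lambda,\varepsilon)-L(x,\lambda,\varepsilon)].$$

By (A3), the second bracket is at least $c\cdot\Delta\xi-M|\Delta\xi|^2$. The first bracket differs from $p\cdot\Delta\varepsilon$ by at most the last term of (3.1). This follows from the mean value theorem, the boundedness of $\lambda$, and the uniform continuity of $\nabla_\varepsilon f,\nabla_\varepsilon G$ on compact sets. ∎

If $d=0$, (3.1) says that every state is stable. We therefore suppose $d\ge1$.

Fix a countable family $\mathcal B$ of closed balls in $X\times E^k$ whose interiors form a base. Choose rational vectors $p_1\ne p_2$ and put $\gamma=|p_1-p_2|$. Choose $D\in\mathcal B$ with $\theta(\operatorname{diam}D)\le\gamma/8$. The corresponding *piece* is the compact set

$$A=\{w\in W:\ (x,\varepsilon)\in D,\ \operatorname{dist}(p_i,\Lambda(w))\le\gamma/8\text{ for }i=1,2\}.$$

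Letting $Q$ range over products of rational balls gives countably many pieces. Every ambiguous state lies in one of them with $(c,\varepsilon)\in\operatorname{int}Q$.

Fix a piece. Use orthogonal coordinates $\varepsilon=(\tau,\sigma)\in E^1\times E^{k-1}$, with the $\tau$-axis along $p_1-p_2$. When $k=1$, $\sigma$ is absent. Introduce

$$y=c+a\xi,\qquad a=2M+1.$$

**Lemma 3.2.** Any two states in $A$ satisfy

$$\gamma|\Delta\tau|+|\Delta\xi|^2\le|\Delta y|^2+\gamma|\Delta\sigma|. \tag{3.2}$$

*Proof.* Add (3.1) to the same inequality with $w$ and $w'$ interchanged. For $p\in\Lambda(w)$ and $p'\in\Lambda(w')$ this gives

$$(p-p')\cdot\Delta\varepsilon\le\Delta c\cdot\Delta\xi+2M|\Delta\xi|^2+\tfrac\gamma4|\Delta\varepsilon|.$$

Take $p,p'$ within $\gamma/8$ of $p_1,p_2$, in whichever order makes the left side at least $\gamma|\Delta\tau|-\frac\gamma4|\Delta\varepsilon|$. Moreover,

$$\Delta c\cdot\Delta\xi+2M|\Delta\xi|^2=\Delta y\cdot\Delta\xi-|\Delta\xi|^2\le\tfrac12|\Delta y|^2-\tfrac12|\Delta\xi|^2.$$

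Now use $|\Delta\varepsilon|\le|\Delta\tau|+|\Delta\sigma|$. ∎

Let $\hat A\subset E^d\times E^{k-1}$ be the compact image of $A$ under $w\mapsto(y,\sigma)$. By (3.2), $\tau$, $\xi$ and $c$ are functions on $\hat A$, and

$$|\Delta\tau|\le C(|\Delta y|^2+|\Delta\sigma|),\qquad |\Delta c|\le C(|\Delta y|+|\Delta\sigma|^{1/2}). \tag{3.3}$$

From here on, $C$ denotes constants depending only on the piece. A *slice* of a subset of $\hat A$ is its section at fixed $\sigma$, regarded as a subset of $E^d$.

For $B\in\mathcal B$, let $A_B$ be the compact set of $w\in A$ such that $(x,p)\in B$ for some $p\in\Lambda(w)$. Let $\hat A_B$ be its image. On each nonempty slice of $\hat A$, extend the components of $c$ to $E^d$ by $\min_{y'}\{c_i(y',\sigma)+C|y-y'|\}$. The extension is Lipschitz in $y$ and Borel in $(y,\sigma)$.

Call $(y_0,\sigma_0)\in\hat A$ *good* if both of the following hold:

1. $y_0$ is a Lebesgue density point of the $\sigma_0$-slice of every $\hat A_B$ that contains $(y_0,\sigma_0)$;
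2. the extension of $c(\cdot,\sigma_0)$ is differentiable at $y_0$. We denote its Jacobian by $J$.

The points that are not good form a Borel set. Its slices are null by the theorems of Lebesgue and Rademacher, so the set itself is null. We shall repeatedly use the fact that $\operatorname{dist}(y,\Sigma)=o(|y-y_0|)$ when $y_0$ is a density point of $\Sigma$.

**Lemma 3.3.** At a good point, $\tau(y,\sigma_0)-\tau(y_0,\sigma_0)=o(|y-y_0|^2)$ as $y\to y_0$ in the slice of $\hat A$.

*Proof.* The point $y_0$ is a density point of that slice. Fix an integer $m$ and divide the segment from $y_0$ to $y$ into $m$ equal parts. Move each division point into the slice, by a distance $o(|y-y_0|)$. By (3.3),

$$|\tau(y,\sigma_0)-\tau(y_0,\sigma_0)|\le Cm\big(m^{-1}+o(1)\big)^2|y-y_0|^2.$$

Since $m$ is arbitrary, the claim follows. ∎

**Lemma 3.4.** Suppose $w_0\in A$ has $(c_0,\varepsilon_0)\in\operatorname{int}Q$ and lies over a good point at which $J$ is nonsingular. Then $w_0$ is stable.

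*Proof.* Let $\nu>0$ be the least singular value of $J$. Fix $p_0\in\Lambda(w_0)$ and $\delta>0$. Choose $B\in\mathcal B$ containing $(x_0,p_0)$, with $\operatorname{diam}B\le\delta$ and $\theta(2\operatorname{diam}B)\le\delta$.

Let $w'=(c_0,\varepsilon',x')$ be a state tending to $w_0$, so that eventually $w'\in W$. Put $h=\xi'-\xi_0$. By density there is a comparison state $w=(c,\varepsilon,x)\in A_B$ with

$$\sigma=\sigma_0,\qquad y=y_0+ah+o(|h|).$$

(If $h=0$, take $w=w_0$.) Choose $p\in\Lambda(w)$ with $(x,p)\in B$, and put $b=c-c_0$. Lemma 3.3, differentiability, and the identity $y-y_0=b+a(\xi-\xi_0)$ give, respectively,

$$|\varepsilon-\varepsilon_0|=o(|h|^2),\qquad b=aJh+o(|h|),\qquad \xi'-\xi=b/a+o(|h|). \tag{3.4}$$

Apply (3.1) to $w,w'$ and subtract $c_0\cdot\xi'$. For $w'$ near $w_0$,

$$f^*_{c_0}(\varepsilon')\ge[u-c_0\cdot\xi]+\big[b\cdot(\xi'-\xi)-M|\xi'-\xi|^2\big]+\big[p\cdot(\varepsilon'-\varepsilon)-\delta|\varepsilon'-\varepsilon|\big].$$

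We estimate the three brackets using (3.4).

Since $x\in R(\varepsilon)$, the first is at least $f^*_{c_0}(\varepsilon)$. By the Lipschitz property, this is at least $f^*_{c_0}(\varepsilon_0)-o(|h|^2)$.

The second equals $(a^{-1}-Ma^{-2})|b|^2+o(|h|^2)$. Since $M/a\le\frac12$, it is at least $\frac12a\nu^2|h|^2-o(|h|^2)$.

The third is at least $p_0\cdot(\varepsilon'-\varepsilon_0)-2\delta|\varepsilon'-\varepsilon_0|-o(|h|^2)$.

Thus (2.1) holds with $2\delta$ in place of $\delta$ and with $\kappa=a\nu^2/4$. This $\kappa$ does not depend on $p_0$ or $\delta$. ∎

It remains to discard the other points of $\hat A$. Call $F\subset\hat A$ *negligible* if, for almost every $\bar c\in E^d$,

$$\mathcal H^{k-1}\big(\{\varepsilon(q):q\in F,\ c(q)=\bar c\}\big)=0.$$

**Lemma 3.5.** The points that are not good form a negligible set. So do the good points at which $J$ is singular.

*Proof.* We first give a criterion. Suppose that for each $\delta>0$ the set $F$ is covered by countably many compact sets $F_i\subset\hat A$, with numbers $\rho_i\in(0,\delta]$ such that

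$$\operatorname{diam}\varepsilon(F_i)\le\rho_i,\qquad \sum_i\rho_i^{k-1}\operatorname{vol}c(F_i)\le\delta. \tag{3.5}$$

The function $\sum_i\rho_i^{k-1}\mathbf 1_{c(F_i)}$ then has integral at most $\delta$. Along $\delta=2^{-j}$ these functions tend to zero almost everywhere, so $F$ is negligible. For $k=1$ the function is integer valued, and the conclusion is that almost every fiber is empty. We call $\rho_i^{k-1}\operatorname{vol}c(F_i)$ the *cost* of $F_i$.

For $0<\beta\le1$, give $E^d\times E^{k-1}$ the metric

$$\max\{|\Delta y|,\ \beta^{-1}|\Delta\sigma|^{1/2}\}.$$

A ball of radius $r$ has volume proportional to $r^d(\beta r)^{2(k-1)}$. From any family of closed balls with bounded radii one can select countably many disjoint balls whose fivefold enlargements cover the family [17, Theorem 2.1].

Let $F$ first be the set of points that are not good, and take $\beta=1$. By (3.3), the part of $\hat A$ in a ball of radius $r$ has $\varepsilon$-diameter at most $Cr^2$. Its image under $c$ has volume at most $Cr^d$. Its cost is therefore at most $C$ times the volume of the ball. Enclose the null set $F$ in an open set of arbitrarily small volume, and apply the covering theorem to small balls inside that set. This gives (3.5).

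Now let $q_0=(y_0,\sigma_0)$ be good with $J$ singular, and fix $\beta$. Let $q=(y,\sigma)\in\hat A$ lie in the ball of radius $r$ about $q_0$. Choose $\hat y$ in the $\sigma_0$-slice with $|\hat y-y|=o(r)$, uniformly in $q$. Compare $q$ with $(\hat y,\sigma_0)$ by (3.3). Compare $(\hat y,\sigma_0)$ with $q_0$ by Lemma 3.3 and differentiability. For all sufficiently small $r$ we obtain

$$|\varepsilon(q)-\varepsilon(q_0)|\le C\beta^2r^2,\qquad |c(q)-c(q_0)-J(y-y_0)|\le C\beta r.$$

How small $r$ must be depends on $q_0$ and $\beta$, but $C$ does not.

Since $J$ is singular and $\|J\|\le C$, the values $c(q)$ lie in a slab of volume at most $C\beta r^d$. The cost of the part of $\hat A$ in the ball is therefore at most $C\beta$ times the volume of the ball.

About each such $q_0$ choose a small ball whose fivefold enlargement satisfies this estimate, and apply the covering theorem. The selected balls are disjoint and lie in a fixed bounded set, so the total cost is at most $C\beta$. Since $\beta$ is arbitrary, (3.5) holds. ∎

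**Theorem 3.6.** Assume (A1)–(A3). Let $N_c$ be the set of $\varepsilon$ for which some state $(c,\varepsilon,x)$ is ambiguous and not stable. Then $\mathcal H^{k-1}(N_c)=0$ for almost every $c\in\mathcal C$.

*Proof.* Such a state lies in one of the countably many pieces, with $(c,\varepsilon)\in\operatorname{int}Q$. By Lemma 3.4, its image belongs to one of the two negligible sets of Lemma 3.5. ∎

## 4. The Parametric Variation of the Optimal Value Function

**Theorem 4.1.** Assume (A1)–(A3). For almost every $c\in\mathcal C$ there is a set $N_c\subset\Omega$ with $\mathcal H^{k-1}(N_c)=0$ such that the following hold.

(i) For every $\varepsilon\notin N_c$ and every $z\in E^k$, the directional derivative exists and

$$D_zf_c^*(\varepsilon)=\min_{x\in S(c,\varepsilon)}\ \max_{\lambda\in K(c,\varepsilon,x)}\nabla_\varepsilon L(x,\lambda,\varepsilon)\,z. \tag{4.1}$$

(ii) For every $\varepsilon\notin N_c$, as $\varepsilon'\to\varepsilon$,

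$$\sup_{p'\in\Lambda_c(\varepsilon')}\big|f_c^*(\varepsilon')-f_c^*(\varepsilon)-p'\cdot(\varepsilon'-\varepsilon)\big|=o(|\varepsilon'-\varepsilon|). \tag{4.2}$$

(iii) Outside $N_c$ and countably many Lipschitz hypersurfaces, $f_c^*$ is differentiable and $\Lambda_c(\varepsilon)=\{\nabla f_c^*(\varepsilon)\}$. For $k=1$, "hypersurface" means a point.

*Proof.* Take $N_c$ from Theorem 3.6 and fix $\varepsilon\notin N_c$. Let $\varepsilon_j$ and $q_j$ be as in Lemma 2.2(b), and choose any $x_j\in S(c,\varepsilon_j)$ and $p_j\in\Lambda(c,\varepsilon_j,x_j)$. Along a subsequence, $(x_j,p_j)\to(\bar x,\bar p)$, where $\bar w=(c,\varepsilon,\bar x)$ is a state and $\bar p\in\Lambda(\bar w)$. Put

$$\phi(x)=\max_{p\in\Lambda(c,\varepsilon,x)}p\cdot z,\qquad \Phi=\inf_{x\in S(c,\varepsilon)}\phi(x).$$

By Lemma 2.2(b),

$$\limsup q_j\le\Phi\le\phi(\bar x). \tag{4.3}$$

If $\bar w$ is not ambiguous, Lemma 2.2(c) gives $\liminf q_j\ge\bar p\cdot z=\phi(\bar x)$.

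If $\bar w$ is ambiguous, then it is stable. Applying (2.1) with a maximizing $p$ gives

$$q_j\ge\phi(\bar x)+\kappa|Tx_j-T\bar x|^2/t_j-o(1).$$

Together with (4.3), this forces $q_j\to\phi(\bar x)$ and $|Tx_j-T\bar x|^2=o(t_j)$. Apply (3.1) from the state $(c,\varepsilon_j,x_j)$ to $\bar w$. It yields $q_j\le p_j\cdot z_j+o(1)$. Hence $\phi(\bar x)\le\bar p\cdot z\le\phi(\bar x)$.

In both cases,

$$\lim q_j=\Phi=\phi(\bar x)=\lim p_j\cdot z_j.$$

Every sequence has a subsequence of this kind. This proves (i), including attainment of the minimum, and (ii).

For (iii), note that if $\Lambda_c(\varepsilon)$ is a singleton, Lemma 2.2 gives differentiability with that gradient. Any other point outside $N_c$ belongs, for some rational $v\ne0$, to

$$H_v=\{\varepsilon\notin N_c:\ |p-p'-v|\le|v|/4\text{ for some }p,p'\in\Lambda_c(\varepsilon)\}.$$

Let $\varepsilon\in H_v$. Apply (4.2) to the two vectors belonging to a nearby $\varepsilon'\in H_v$ and subtract. This gives

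$$|v\cdot(\varepsilon'-\varepsilon)|\le\tfrac12|v|\,|\varepsilon'-\varepsilon|$$

whenever $|\varepsilon'-\varepsilon|<r(\varepsilon)$, for some $r(\varepsilon)>0$. Split $H_v$ into countably many sets, on each of which $r(\varepsilon)$ exceeds the diameter of the set. Each lies in a Lipschitz graph over $v^\perp$. ∎

Clarke's generalized gradient of $f_c^*$ is contained in the convex hull of $\Lambda_c(\varepsilon)$, by Lemma 2.2. Thus (i) and (ii) imply semismoothness in Mifflin's sense [18] at each $\varepsilon\notin N_c$.

**Corollary 4.2.** Assume (A1)–(A3) and $k=1$. For almost every $c$:

- Formula (4.1) holds at **every** $\varepsilon\in\Omega$.
- As $\varepsilon'\downarrow\varepsilon$, all elements of $\Lambda_c(\varepsilon')$ converge to the right derivative of $f_c^*$ at $\varepsilon$. As $\varepsilon'\uparrow\varepsilon$, they converge to the left derivative.
- Except at countably many $\varepsilon$, every solution and every multiplier give the derivative of $f_c^*$.

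*Proof.* A set of $\mathcal H^0$ measure zero is empty. For the second assertion, divide (4.2) by $|\varepsilon'-\varepsilon|$. ∎

By composition, the corollary applies along any prescribed $C^1$ path in a parameter space of higher dimension.

We turn to second-order behavior.

**Theorem 4.3.** Assume (A1) and (A2), with $X=E^n$ and $T=I$. Suppose that the first derivatives of $f$ and $G$ are locally Lipschitz in $(x,\varepsilon)$. Then for almost every $c$:

(i) The second distributional derivatives of $f_c^*$ are Radon measures on $\Omega$. In particular, if $\Omega$ is an interval, $f_c^*$ is a difference of two convex functions.

(ii) At almost every $\varepsilon$ there is a symmetric matrix $H$ such that

$$f_c^*(\varepsilon+z)=f_c^*(\varepsilon)+\nabla f_c^*(\varepsilon)z+\tfrac12z\cdot Hz+o(|z|^2).$$

*Proof.* Fix $Q$ as in Section 3. We may now take $\theta(s)=Cs$ in (3.1). Put $v=(x,\varepsilon)$ and $v^*=(c,p)$, where $p\in\Lambda(w)$. Adding the two versions of (3.1) gives $\Delta v^*\cdot\Delta v\ge-M_1|\Delta v|^2$ for some $M_1$. Therefore

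$$|\Delta v|\le|\Delta\zeta|,\qquad\text{where }\ \zeta=v^*+(M_1+1)v. \tag{4.4}$$

So $(v,v^*)$ is a Lipschitz function of $\zeta$, which ranges over a compact set $Z\subset E^{n+k}$.

(i) Fix a unit vector $e$ and write $\varepsilon=te+\sigma$ with $\sigma\perp e$. For fixed $\sigma$, the argument leading to (4.4) applies to $(x,t)$ and $(c,s)$, where $s=p\cdot e$. Thus the quadruples $(x,t,c,s)$ are parametrized by a Lipschitz map on a compact subset of $E^{n+1}$. The Lipschitz constant and the size of that subset are bounded independently of $\sigma$.

Let $N_\sigma(c,s)$ be the number of these quadruples with given $(c,s)$. The area formula [7, 3.2.3] gives

$$\iint N_\sigma(c,s)\,ds\,dc\le C. \tag{4.5}$$

Let $\varphi(t)=f_c^*(te+\sigma)$ on the interval determined by $Q$, and let $\ell$ be a Lipschitz constant valid on $Q$. Suppose $t$ is an interior local minimizer of $\varphi(t)-st$. By Lemma 2.2(b) with $z=\pm e$ and the convexity of $\Lambda(w)$, we have $s=p\cdot e$ for some $p\in\Lambda(w)$ at any state $w$ over this point. So each such $t$ contributes to $N_\sigma(c,s)$.

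Take $t_0<\dots<t_m$, and let $s_i$ be the slope of the chord of $\varphi$ over $[t_{i-1},t_i]$. If $s_i<s<s_{i+1}$, then $\varphi(t)-st$ has a local minimizer in $(t_{i-1},t_{i+1})$. For fixed $s$, two such indices cannot be consecutive, so these intervals are disjoint. It follows that $\sum(s_{i+1}-s_i)_+\le\int N_\sigma(c,s)\,ds$, and hence

$$\sum|s_{i+1}-s_i|\le2\int N_\sigma(c,s)\,ds+2\ell.$$

Apply this to grids of mesh $h$, average over the position of the grid, and integrate in $\sigma$ and $c$. By (4.5),

$$\iint h^{-2}\big|f_c^*(\varepsilon+he)-2f_c^*(\varepsilon)+f_c^*(\varepsilon-he)\big|\,d\varepsilon\,dc\le C,$$

where the integral is over the points with $(c,\varepsilon\pm he)\in Q$. By Fatou's lemma, for almost every $c$ the inner integral stays bounded along some sequence $h\downarrow0$. For such $c$, $\partial_e^2f_c^*$ is a finite measure on the open parameter ball of $Q$. Finitely many directions $e$ give all mixed derivatives, and countably many sets $Q$ cover $\mathcal C\times\Omega$.

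(ii) Extend the parametrization by $\zeta$ to a Lipschitz map on $E^{n+k}$, and let $\pi(\zeta)=(c,\varepsilon)$. For almost every $(c,\varepsilon)\in\operatorname{int}Q$, the solution is unique, because it equals $-\nabla_cf_c^*(\varepsilon)$ wherever this gradient exists. By Theorem 4.1(iii), $p$ is also unique almost everywhere. (Fubini's theorem applies because the set of nonuniqueness is $\sigma$-compact.) Thus a single $\zeta_0\in Z$ lies over almost every $(c,\varepsilon)$.

The map $\pi$ preserves null sets, and its critical values form a null set by the area formula. We may therefore assume that the parametrization is differentiable at $\zeta_0$ and that $\nabla\pi(\zeta_0)$ is invertible.

By compactness, every $\zeta\in Z$ over $(c,\varepsilon+z)$ tends to $\zeta_0$ as $z\to0$. Hence $\zeta-\zeta_0=\nabla\pi(\zeta_0)^{-1}(0,z)+o(|z|)$. Consequently there is a matrix $H$ such that

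$$p'=p+Hz+o(|z|)\quad\text{uniformly over }p'\in\Lambda_c(\varepsilon+z).$$

The Lipschitz functions $z\mapsto r^{-2}[f_c^*(\varepsilon+rz)-f_c^*(\varepsilon)-rp\cdot z]$ therefore have gradients converging to $Hz$ in $L^\infty$ of the unit ball as $r\downarrow0$. So $H$ is symmetric, and these functions converge uniformly to $\frac12z\cdot Hz$. ∎

Finally, we consider a single program with no tilt. Here $d=0$, and (A3) is not assumed. A function is *semiconcave* if it becomes concave after a multiple of $|\varepsilon|^2$ is subtracted.

**Theorem 4.4.** Let $X=E^n$, with constraints $g_i(x,\varepsilon)\ge0$ for $i=1,\dots,m$ and $h_j(x,\varepsilon)=0$ for $j=1,\dots,l$. Assume (A1) and MFCQ at every solution. Suppose $f,g,h$ are $C^r$ with $r\ge\max\{2,n-l-1\}$. Then there is an open dense subset of $\Omega$ on which $f^*$ is locally semiconcave and (4.1) holds.

*Proof.* For an index set $I$, write $G_I=(g_I,h)$.

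*Step 1.* We claim that, outside a meager set of $\varepsilon$, the matrices $\nabla_xG_I$ and $\nabla_{(x,\varepsilon)}G_I$ have equal rank at every solution with binding set $I$.

Suppose the ranks differ. Choose $I'\subset I$ so that the rows of $\nabla_{(x,\varepsilon)}G_{I'}$ are a basis of the larger row space. Their $x$-parts are dependent, so MFCQ forces $|I'|\ge2$. The regular zeros of $G_{I'}$ form a $C^r$ manifold of dimension at most $k+n-l-2$, and $(x,\varepsilon)$ is a critical point of its projection to $E^k$. By Sard's theorem [22], which requires $r\ge n-l-1$ here, the critical values form a null set. They also form a $\sigma$-compact set, which is therefore meager.

*Step 2.* Fix a closed ball $O\subset\Omega$. For an index set $I$ and integers $\rho\ge0$, $N\ge1$, let $V(I,\rho,N)$ be the compact set of $(x,\varepsilon)$ such that:

- $\varepsilon\in O$ and $x\in S(\varepsilon)$;
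- $g_i(x,\varepsilon)\ge1/N$ for $i\notin I$;
- $\nabla_xG_I$ has at least $\rho$ singular values that are at least $1/N$.

The projections of these sets cover $O$, so by Baire's theorem one of them has interior points. Among all such triples, choose one with $|I|$ least and, subject to that, $\rho$ greatest. Let $O_1$ be a nonempty open set in the projection of $V=V(I,\rho,N)$.

By this choice and Step 1, for all $\varepsilon\in O_1$ outside a meager set, every $(x,\varepsilon)\in V$ belongs to

$$V_0=\{(x,\varepsilon)\in V:\ g_I=0,\ \operatorname{rank}\nabla_{(x,\varepsilon)}G_I\le\rho\}.$$

Since $V_0$ is compact, its projection contains all of $O_1$.

*Step 3.* At a point of $V_0$ the two ranks equal $\rho$. Hence there is a matrix $U$ with $\nabla_xG_I\,U+\nabla_\varepsilon G_I=0$, and $U$ is bounded uniformly on $V_0$. Every multiplier then gives the same vector $\nabla_\varepsilon L=\nabla_xf\,U+\nabla_\varepsilon f$, which we call $p$.

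The point $(x+Uz,\varepsilon+z)$ violates the constraints by $O(|z|^2)$. By (2.2),

$$f^*(\varepsilon+z)\le f^*(\varepsilon)+p\cdot z+C|z|^2$$

for small $z$, uniformly in $\varepsilon\in O_1$. Thus $f^*$ is locally semiconcave on $O_1$.

Given $\varepsilon\in O_1$, $z$ and $t_j\downarrow0$, choose $(x_j,\varepsilon+t_jz)\in V_0$. A subsequence converges to some $(\bar x,\varepsilon)\in V_0$, which is not ambiguous. Lemma 2.2(b) and (c) now give (4.1). Since $O$ was arbitrary, the theorem follows. ∎

## 5. Examples

The first three examples come from the program

$$\min\ \tfrac12x_1^2+x_2-c\cdot x\quad\text{s.t.}\quad x_2\ge0,\quad x_2\ge\varepsilon_1-\psi(x_1-\varepsilon_2),$$

where $\psi\ge0$ is $C^1$ and $c_2<\frac12$. Put $b=1-c_2>\frac12$. Condition (A1) holds, and MFCQ holds with the vector $(0,1)$.

At $\varepsilon_1=0$ the unique solution is $(c_1,0)$. Suppose $s=c_1-\varepsilon_2$ is a zero of $\psi$. Then both constraints bind, and the multiplier of the second ranges over $[0,b]$. In the direction $z=(1,0)$ the bounds (1.1) are $0$ and $b$. The difference quotient is

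$$q(t)=t^{-1}\min_h\Big\{\tfrac12h^2+b\,\big(t-\psi(s+h)\big)_+\Big\}.$$

**Example 5.1 (exceptional points occur when $k\ge2$).** Take $\psi(s)=s^2$. At $s=0$ we find $q(t)=\frac12$, strictly between the bounds. So for every $c$, formula (4.1) fails at $\varepsilon=(0,c_1)$, although the data are polynomial. If we freeze $\varepsilon_2=0$, then $k=1$ and this failure occurs only for $c_1=0$.

For the next two examples we construct a Cantor set $Z$. Start from $[0,1]$. At stage $j$, divide each remaining interval into equal subintervals of length $\ell_j$. Remove from each subinterval its open central part, of length $\delta_j$. On each removed interval let $\psi$ be a rescaled copy of one fixed smooth bump, with maximum $\alpha_j$ at the center. Put $\psi=0$ elsewhere. Every $s\in Z$ is within $\ell_j/2$ of a center of stage $j$, so

$$q(\alpha_j)\le\ell_j^2/(8\alpha_j). \tag{5.1}$$

**Example 5.2 (the exceptional set can have dimension $k-1$).** Take $\ell_j=2^{-j^2}$, $\delta_j=\ell_j/2$ and $\alpha_j=\ell_j^2$. Then $\psi'$ is Lipschitz, so the data are jointly $C^{1,1}$.

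The natural measure on $Z$ gives mass at most $C2^jr$ to an interval of length $r\in[\ell_j,\ell_{j-1}]$. For each $\eta>0$ this is $O(r^{1-\eta})$. Hence $Z$ has Hausdorff dimension one.

By (5.1), $\liminf q\le\frac18<b$ at each $s\in Z$. So for every $c$, formula (4.1) fails on $\{0\}\times(c_1-Z)$. Adding idle parameters gives an exceptional set of dimension $k-1$ for every $k\ge2$. Thus $\mathcal H^{k-1}$ in Theorem 4.1 cannot be replaced by a Hausdorff measure of lower dimension.

**Example 5.3 (the Lipschitz condition is sharp).** Let $\omega$ be any concave modulus of continuity with $\omega(r)/r\to\infty$ as $r\downarrow0$. Freeze $\varepsilon_2=0$, so that $k=1$. Take $\delta_j=4^{-j}\ell_j$ and $\alpha_j=\delta_j\omega(\delta_j)$. Then $Z$ has positive measure, and $\psi'$ has modulus of continuity $C\omega$.

Choose the $\ell_j$ to decrease so fast that $\alpha_j/\ell_j^2\to\infty$ and $\alpha_{j+1}=o(\delta_j^3)$. By (5.1), $\liminf q=0$ on $Z$.

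The points of $Z$ within $\delta_j$ of an interval removed by stage $j$ have measure at most $4^{1-j}$. Hence almost every $s\in Z$ lies outside that set for all large $j$. For such $s$,

$$b\ge q(\delta_j^3)\ge\min\Big\{\frac1{2\delta_j},\ b\Big(1-\frac{\alpha_{j+1}}{\delta_j^3}\Big)\Big\}\longrightarrow b.$$

So, for a set of tilts of positive measure, the difference quotient at $\varepsilon=0$ oscillates between the two bounds (1.1), and the directional derivative does not exist.

**Example 5.4 (for one tilt the formula can fail everywhere).** Let $n\ge4$. Whitney [24] constructed a function $\psi\in C^{n-2}(E^{n-1})$ that is nonconstant on a compact arc $\Sigma$ of critical points. Let $\Omega$ be an open interval in $\psi(\Sigma)$. Let $\chi\ge0$ be $C^\infty$, vanish exactly on $\Sigma$, and equal $|v|^2$ for large $|v|$. With $x=(v,x_n)$, consider

$$\min\ x_n+\chi(v)\quad\text{s.t.}\quad x_n\ge\varepsilon-\psi(v),\quad x_n\ge\psi(v)-\varepsilon.$$

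Conditions (A1)–(A3) hold with $T=I$ for tilts near zero. At $c=0$ we have $f^*\equiv0$ on $\Omega$, while $\Lambda(w)=[-1,1]$ at every solution. Hence (4.1) fails at every $\varepsilon\in\Omega$.

Thus Corollary 4.2 cannot be asserted for all tilts. Also, the order $n-l-1$ in Theorem 4.4 cannot be lowered when $n-l\ge4$, since equalities can be added by introducing variables fixed at zero.

## 6. Related Results

When $d=0$, assumption (A3) is convexity of the Lagrangian and $N_c$ is empty. Formula (4.1) is then the result of [8, Theorem 4.12], [11] and [12]. Conclusion (iii) of Theorem 4.1 parallels the description of the singular set of a convex function; see Zajíček [25].

The tilt does not restore uniqueness of multipliers. With $\psi\equiv0$ in Section 5, the solution at $\varepsilon_1=0$ is ambiguous for every $c$. Our results therefore work differently from the regularity theorems in [14] and [23], which perturb the constraints. Drusvyatskiy, Ioffe and Lewis [6] obtain strong generic properties of semialgebraic problems, and their results on multipliers also perturb the constraint map. Bolte, Pauwels and Traoré [4] show that Lagrangian gradients form a conservative field for definable programs, with no tilt. Their theorem is a chain rule valid almost everywhere along curves. It does not give (4.1), which can fail for polynomial data by Example 5.1.

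Several of our tools are borrowed. The variable $c+aTx$ is Minty's parametrization [19], which Poliquin and Rockafellar [20] used for nonconvex functions. The finiteness of the area of a monotone graph, which underlies (4.5), is studied by Alberti and Ambrosio [1]. The covering criterion (3.5) follows the proof of Eilenberg's inequality [7, 2.10.25]. Step 1 of Theorem 4.4 is a standard use of Sard's theorem. The new ingredients are the two-multiplier estimate (3.2), the resulting quadratic flatness of the kink location in Lemma 3.3, and their use in Lemmas 3.4 and 3.5 to treat all parameter values at once.

We have not determined the size of $N_c$ for smoother data. With idle parameters, Example 5.1 shows that its dimension can be $k-2$ even for polynomial programs.
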